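# On the Convergence of Prior-Guided Zeroth-Order Descent without Concentration Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) methods can reuse their last gradient estimate as a search direction. Cheng, Wu and Zhu proved that the resulting algorithm, History-PRGF, matches the rate of optimally tuned random search, up to constants, over a wide range of learning rates. Their proof follows the cosine between the estimate and the gradient, and needs two separate concentration arguments. This paper replaces both by one linear recursion for the expected squared length of the estimate. The convex and strongly convex rates then follow in a few lines, with better constants and fewer assumptions, and a non-convex rate comes with them. We also give short proofs of their two general theorems on greedy descent.

## 1 Introduction

Zeroth-order (ZO) optimization minimizes a function from its values alone. The basic random gradient-free (RGF) method measures the slope along a few random directions and descends along the resulting estimate [6, 10]. In high dimension these directions capture little of the gradient, so several methods add a prior direction, taken from a surrogate [7] or from earlier iterations [5, 8]. Meier et al. [8] project the gradient onto the span of the prior and the random directions. This is the prior-guided RGF (PRGF) estimator, called History-PRGF when the prior is the previous estimate.

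The convergence theory is due to Cheng, Wu and Zhu [2]. Their Theorems 1 and 2 bound the error of a general greedy descent scheme in terms of the squared cosine $C_t$ between the search direction and the gradient. The analysis culminates in their Theorems 3 and 4, which show that the rate of History-PRGF survives a learning rate far below the optimal one.

The obstacle in that last step is the dependence between $C_t$ and the gradient norm, which makes a bound on $\mathbb E[C_t]$ insufficient. For convex functions, [2] overcomes it with a comparison process, a variance recursion, Chebyshev's inequality and a restart argument. For strongly convex functions, it uses a second, truncated process, estimates of a spherical density and McDiarmid's inequality. Later work treats other guided algorithms, based on a periodically refreshed prior [3] or on control variates [11], but we know of no other proof of these theorems. This leaves the question: *does robustness to the learning rate require concentration at all?*

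In this paper, we show that it does not. First, we revisit the general framework, where one application of the Cauchy–Schwarz inequality gives a sharper form of Theorem 1 of [2].

Then we come to our main contribution, a joint proof of Theorems 3 and 4 of [2]. The guaranteed decrease in a step is a fixed multiple of $\|g_t\|^2$, the squared length of the estimate. We therefore follow $\mathbb E\|g_t\|^2$ in place of the cosine, and no product of dependent random variables arises. The price is that past gradients enter the bound. Since the method never increases the objective, each of these is bounded below in terms of the *current* optimality gap. The argument uses neither of the two general theorems.

Theorems 1–4 below are numbered as in [2], and each implies its counterpart there. No result of [2] is assumed.

## 2 Setups

**Assumptions on the objective.** The function $f:\mathbb R^d\to\mathbb R$ has a minimizer $x^*$ and is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz, with $L>0$. We fix an initial point $x_0$. In the *convex case*, $f$ is convex and $R:=\max_{x:f(x)\le f(x_0)}\|x-x^*\|$ is finite. We take $R>0$, since otherwise $x_0=x^*$. In the *strongly convex case*, $f$ is $\tau$-strongly convex for some $\tau>0$.

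**Oracle.** As in [2], one query returns the directional derivative $\nabla f(x)^\top v$ for a chosen point $x$ and unit vector $v$.

**Standard facts.** We use four textbook facts, proved in Appendix A. The first three are

$$f(y)\le f(x)+\nabla f(x)^\top(y-x)+\tfrac L2\|y-x\|^2, \tag{1}$$

$$f(x)-f(x^*)\le R\|\nabla f(x)\|\quad\text{if } f(x)\le f(x_0)\qquad\text{(convex case)}, \tag{2}$$

$$2\tau\,(f(x)-f(x^*))\le\|\nabla f(x)\|^2\quad\text{and}\quad\tau\le L\qquad\text{(strongly convex case)}. \tag{3}$$

The fourth is the usual way of solving a descent recursion (see e.g. [9]). For real numbers $\Delta_t$ with $\Delta_T>0$, and $\kappa_t\ge0$,

$$\Delta_t-\Delta_{t+1}\ge\kappa_t\Delta_t^2\ \ (s\le t<T)\quad\Longrightarrow\quad\frac1{\Delta_T}\ge\frac1{\Delta_s}+\sum_{t=s}^{T-1}\kappa_t. \tag{4}$$

## 3 Greedy descent and the History-PRGF algorithm

We begin with arbitrary search directions and then specialize to the historical prior.

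### 3.1 General analysis of greedy descent

Fix $\hat L\ge L$, and put $c:=1-L/\hat L\in[0,1)$ and $L':=L/(1-c^2)$. In iteration $t$, greedy descent [2] picks a random unit vector $v_t$ and sets

$$g_t=(\nabla f(x_t)^\top v_t)\,v_t,\qquad x_{t+1}=x_t-g_t/\hat L.$$

The history is a filtration in which $\mathcal F_{t-1}$ contains all randomness before iteration $t$. We write

$$\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_{t-1}],\qquad\delta_t:=f(x_t)-f(x^*),\qquad\Delta_t:=\mathbb E[\delta_t].$$

Since $\|g_t\|\le L\|x_t-x^*\|$, each $x_t$ is a bounded random vector, so gaps and gradients have finite moments.

We have $\nabla f(x_t)^\top g_t=\|g_t\|^2$, so Eq. (1) gives the familiar descent inequality (cf. [2, Lemma 1])

$$\delta_t-\delta_{t+1}\ \ge\ \Big(\frac1{\hat L}-\frac L{2\hat L^2}\Big)\|g_t\|^2=\frac{1-c^2}{2L}\|g_t\|^2=\frac{\|g_t\|^2}{2L'}. \tag{5}$$

In particular, $\delta_t$ is non-increasing along every trajectory.

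Let $C_t\in[0,1]$ be the squared cosine between $v_t$ and $\nabla f(x_t)$, with any fixed convention when the gradient vanishes. Then $\|g_t\|^2=C_t\|\nabla f(x_t)\|^2$.

**Theorem 1** (Greedy descent, convex; proof in Appendix B.1). *Let $w_t:=\mathbb E\big[1/\mathbb E_t[C_t]\big]\in[1,\infty]$. In the convex case, for all $T\ge1$,*

$$\mathbb E[\delta_T]\le\frac{2L'R^2}{1+\sum_{t=0}^{T-1}1/w_t}\le\frac{2L'R^2\sum_{t=0}^{T-1}w_t}{T(T+1)}.$$

**Theorem 2** (Greedy descent, strongly convex; proof in Appendix B.1). *In the strongly convex case, for all $T\ge0$,*

$$\mathbb E\Big[\delta_T\exp\Big(\frac\tau{L'}\sum_{t=0}^{T-1}\mathbb E_t[C_t]\Big)\Big]\le\delta_0.$$

**Remark 1.** The rightmost bound in Theorem 1 is the one in [2], obtained there from a time-dependent potential adapted from [1]. Our proof needs no potential. The proof of Theorem 2 is that of [2] in condensed form, included for completeness.

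### 3.2 Analysis with the historical prior

Let $1\le q\le d-1$. History-PRGF [2, 8] is the following method.

> **Algorithm 1: History-PRGF**
>
> **Input:** $x_0$; a unit vector $p_0$; $\hat L\ge L$; integers $q$ and $T$.
>
> For $t=0,\dots,T-1$:
> 1. Draw a fresh, uniformly random orthonormal family $u_1,\dots,u_q$ in $p_t^\perp$.
> 2. Set $g_t\leftarrow(\nabla f(x_t)^\top p_t)\,p_t+\sum_{i=1}^q(\nabla f(x_t)^\top u_i)\,u_i$.
> 3. Set $x_{t+1}\leftarrow x_t-g_t/\hat L$ and $p_{t+1}\leftarrow g_t/\|g_t\|$. If $g_t=0$, keep $p_{t+1}=p_t$.
>
> **Return** $x_T$.

Since $g_t$ is an orthogonal projection of $\nabla f(x_t)$, we have $\nabla f(x_t)^\top p_{t+1}=\|g_t\|$. Algorithm 1 is therefore greedy descent with $v_t=p_{t+1}$, and Eq. (5) applies. Here $\mathcal F_{t-1}$ is generated by the draws before iteration $t$. Put

$$\beta:=\frac q{d-1},\qquad m:=\lfloor1/\beta\rfloor=\lceil d/q\rceil-1.$$

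Throughout this subsection, the learning rate lies in the range considered in [2]:

$$\frac q{d-1}\le\frac L{\hat L}\le1,\qquad\text{that is,}\qquad0\le c\le1-\beta. \tag{6}$$

The whole analysis rests on one lemma, whose bound does not involve $\hat L$. It requires no convexity.

**Lemma 1** (Proof in Appendix B.2). *In Algorithm 1, under Eq. (6), every $t\ge m$ satisfies*

$$\Delta_t-\Delta_{t+1}\ \ge\ \frac\beta{4L}\,\min_{0\le s\le t}\mathbb E\|\nabla f(x_s)\|^2.$$

*Sketch of the proof.* In expectation, $\|g_t\|^2$ retains at least a fraction $c^3$ of $\|g_{t-1}\|^2$ and gains $\beta\|\nabla f(x_t)\|^2$. Summing the geometric series produces a factor close to $1/(1-c^3)$. Up to a constant, this cancels the factor $1-c^2$ in Eq. (5).

**Theorem 3** (History-PRGF, convex; proof in Appendix B.3). *In the convex case, under Eq. (6), for all $T\ge\lceil d/q\rceil$,*

$$\mathbb E[\delta_T]\le\frac{4L\frac{d-1}qR^2}{T-\lceil d/q\rceil+1}.$$

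**Theorem 4** (History-PRGF, strongly convex; proof in Appendix B.3). *In the strongly convex case, under Eq. (6), for all $T\ge0$,*

$$\mathbb E[\delta_T]\le2\exp\Big(-\frac12\,\frac q{d-1}\,\frac\tau L\,T\Big)\delta_0.$$

**Remark 2.** The bounds stated in [2] are, respectively,

$$\Big(\frac{32}q+2\Big)\frac{2L\frac dqR^2}{T-\lceil d/q\rceil+1}\qquad\text{and}\qquad2\exp\Big(-0.1\,\frac qd\,\frac\tau L\,T\Big)\delta_0.$$

Both assume Eq. (6) and $d\ge4$. The first also assumes $T>\lceil d/q\rceil$, and the second assumes $q/d\le0.2L/\tau$ and $T\ge5d/q$. Theorems 3 and 4 imply these bounds for all admissible parameters. The constant $4+64/q$ drops to $4$, and the constant $0.1$ in the exponent rises to $0.5$.

**Remark 3.** The ingredients of Lemma 1 have precedents.

- Eq. (7) below is the unnormalized form of the drift identity of [8, Theorem 1], also found in [2, Lemma 2].
- Eq. (8) is an unnormalized counterpart of [2, Lemma 3]. That proof starts from the same Lipschitz estimate, and then needs two geometric lemmas to handle the normalization.
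- A similar geometric series is summed for the expected squared cosine in [2, Appendices B.4 and B.5].
- Second-moment recursions for estimators with memory are common in variance reduction, for example in [4].

The new step is to run the recursion on $\mathbb E\|g_t\|^2$ and to close it using the monotonicity of $\delta_t$.

The non-convex case was left for future work in [2]. For History-PRGF, Lemma 1 covers it directly.

**Corollary 1** (History-PRGF, non-convex; proof in Appendix B.3). *Under Eq. (6), without any convexity assumption, for all $T\ge\lceil d/q\rceil$,*

$$\min_{0\le t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{4L\frac{d-1}q\,\delta_0}{T-\lceil d/q\rceil+1}.$$

## 4 Conclusion and discussion

We have derived the robustness of History-PRGF to its learning rate from a linear recursion and a geometric series. The only distributional fact used is the second moment of a uniformly random unit vector.

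Our scope has two limits: 1) like [2], we assume exact directional derivatives and do not track finite-difference errors; 2) we do not treat the accelerated algorithm of [2, Section 4], which has a separate analysis. Its objective values need not decrease, so proving its robustness along these lines would require a substitute for monotonicity.

## A Supplemental materials for Section 2

Eq. (1) follows by integrating $\nabla f$ along the segment from $x$ to $y$.

For Eq. (2), convexity gives $f(x)-f(x^*)\le\|\nabla f(x)\|\,r$, where $r:=\|x-x^*\|\le R$.

For Eq. (3), strong convexity gives $f(x)-f(x^*)\le\|\nabla f(x)\|\,r-\frac\tau2r^2\le\|\nabla f(x)\|^2/(2\tau)$. Together with Eq. (1), it also gives $\frac\tau2r^2\le f(x)-f(x^*)\le\frac L2r^2$, so $\tau\le L$.

For Eq. (4), the hypothesis makes $\Delta_s,\dots,\Delta_T$ non-increasing, and hence positive. Thus $\Delta_t-\Delta_{t+1}\ge\kappa_t\Delta_t\Delta_{t+1}$. Divide by $\Delta_t\Delta_{t+1}$ and sum over $t$.

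## B Supplemental materials for Section 3

### B.1 Proofs of Theorem 1 and Theorem 2

*Proof of Theorem 1.* We may assume $\Delta_T>0$. If $w_t<\infty$, Eq. (2) and the Cauchy–Schwarz inequality give

$$\frac{\Delta_t^2}{R^2}\le\big(\mathbb E\|\nabla f(x_t)\|\big)^2\le w_t\,\mathbb E\big[\mathbb E_t[C_t]\,\|\nabla f(x_t)\|^2\big]=w_t\,\mathbb E\|g_t\|^2.$$

The equality holds because $x_t$ is $\mathcal F_{t-1}$-measurable. By Eq. (5), we get $\Delta_t-\Delta_{t+1}\ge\Delta_t^2/(2L'R^2w_t)$, which also holds when $w_t=\infty$.

Eq. (1) gives $\Delta_0\le LR^2/2\le2L'R^2$, so Eq. (4) yields the first bound. For the second, we may assume that $W:=\sum_{t<T}w_t$ is finite. Then $1\ge T/W$, and $\sum_{t<T}1/w_t\ge T^2/W$ by the arithmetic–harmonic mean inequality. Adding these two inequalities finishes the proof. ∎

*Proof of Theorem 2.* Let $a_t:=\frac\tau{L'}\mathbb E_t[C_t]$, which is $\mathcal F_{t-1}$-measurable. Eqs. (5) and (3) give $\mathbb E_t[\delta_{t+1}]\le(1-a_t)\delta_t\le e^{-a_t}\delta_t$. Hence $\mathbb E[\delta_t\exp(\sum_{s<t}a_s)]$ is non-increasing in $t$. ∎

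### B.2 Proof of Lemma 1

*Proof.* Given the history, each $u_i$ is uniform on the unit sphere of $p_t^\perp$. By symmetry, $\mathbb E_t[u_iu_i^\top]$ is a multiple of $I-p_tp_t^\top$. Its trace is $1$, so the multiple is $1/(d-1)$. Since $p_t,u_1,\dots,u_q$ are orthonormal,

$$\mathbb E_t\|g_t\|^2=(1-\beta)\,(\nabla f(x_t)^\top p_t)^2+\beta\,\|\nabla f(x_t)\|^2. \tag{7}$$

For $t\ge1$, the Lipschitz property of $\nabla f$ gives

$$\nabla f(x_t)^\top p_t\ \ge\ \nabla f(x_{t-1})^\top p_t-L\|x_t-x_{t-1}\|\ =\ c\,\|g_{t-1}\|\ \ge\ 0. \tag{8}$$

Insert Eq. (8) into Eq. (7), use $1-\beta\ge c$, and take expectations. With $g_{-1}:=0$, we obtain for all $t\ge0$

$$\mathbb E\|g_t\|^2\ \ge\ c^3\,\mathbb E\|g_{t-1}\|^2+\beta\,\mathbb E\|\nabla f(x_t)\|^2. \tag{9}$$

Let $M_t:=\min_{0\le s\le t}\mathbb E\|\nabla f(x_s)\|^2$. Unrolling Eq. (9) gives $\mathbb E\|g_t\|^2\ge\beta M_t(1+c^3+\dots+c^{3t})$. By Eq. (5),

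$$\Delta_t-\Delta_{t+1}\ \ge\ \frac{\beta M_t}{2L}\cdot\frac{1-c^2}{1-c^3}\cdot\big(1-c^{3(t+1)}\big).$$

The middle factor equals $\frac{1+c}{1+c+c^2}$, which is at least $\frac23$ because $2c^2\le1+c$. For $t\ge m$ we have $\beta(t+1)>1$. Since $c\le1-\beta\le e^{-\beta}$, the last factor is at least $1-e^{-3}>\frac34$. The product of these two factors is therefore at least $\frac12$. ∎

### B.3 Proofs of Theorem 3, Theorem 4 and Corollary 1

We keep the notation $M_t$, and recall from Eq. (5) that $\Delta_s\ge\Delta_t$ whenever $s\le t$.

*Proof of Theorem 3.* We may assume $\Delta_T>0$. For $s\le t$, Eq. (2) and Jensen's inequality give

$$R^2\,\mathbb E\|\nabla f(x_s)\|^2\ge\Delta_s^2\ge\Delta_t^2.$$

Thus $M_t\ge\Delta_t^2/R^2$, and Lemma 1 yields $\Delta_t-\Delta_{t+1}\ge\frac\beta{4LR^2}\Delta_t^2$ for $t\ge m$. By Eq. (4), $\Delta_T\le\frac{4LR^2}{\beta(T-m)}$, which is the claim. ∎

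*Proof of Theorem 4.* By Eq. (3), $M_t\ge2\tau\min_{s\le t}\Delta_s=2\tau\Delta_t$. With $\lambda:=\frac{\beta\tau}{2L}$, Lemma 1 yields $\Delta_{t+1}\le(1-\lambda)\Delta_t$ for $t\ge m$. Hence

$$\Delta_T\le e^{-\lambda(T-m)}\delta_0$$

for $T\ge m$. The same bound holds for $T<m$, because $\Delta_T\le\delta_0$. Finally, $\beta m\le1$ and $\tau\le L$ give $e^{\lambda m}\le e^{1/2}<2$. ∎

*Proof of Corollary 1.* Sum Lemma 1 over $m\le t<T$ and use $M_t\ge M_{T-1}$. This gives $\delta_0\ge\Delta_m-\Delta_T\ge\frac\beta{4L}(T-m)M_{T-1}$. ∎
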